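\documentclass[final,leqno]{siamltex1213}
\usepackage{amssymb,amsmath}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Optimal NURBS weights and root-exponential condition number estimates for isogeometric matrices on uniform meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The condition numbers of B-spline mass and stiffness matrices grow exponentially in the degree $p$. We ask how small they can be made by choosing the NURBS weights, with the knots and the degree kept fixed. For maximum regularity on a uniform mesh of the unit cube in $\mathbb{R}^d$, with open knot vectors and $n=1/h$ elements per direction, the answer is governed by $L=\pi\sqrt{p+\min\{n,p\}}$. We construct product weights for which the mass matrix has condition number at most $p^{Cd}e^{dL}$, and product weights for which the Dirichlet stiffness matrix has condition number at most $p^{Cd}h^{-2}e^{dL}$. Conversely, as $p\to\infty$ and uniformly in $n$, the condition number of the mass matrix is at least $e^{(d-o(1))L}$ for all positive weights. The same lower bound holds for the stiffness matrix, for all product weights and $n\ge3$. On a single element we determine the optimum for the mass matrix up to a power of $p$ and attain it with explicit weights.
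\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Optimal NURBS weights}{Optimal NURBS weights}

\section{Introduction}
\label{Sec:Intro}

Isogeometric analysis \cite{HCB} discretizes partial differential equations with the functions of computer aided design, most often Non-Uniform Rational B-Splines (NURBS). A NURBS basis is specified by its knots, its degree $p$, and one positive weight for each basis function. The condition numbers of the mass matrix $M$ and the stiffness matrix $A$ affect both iterative solvers and rounding errors, so one would like to know how they depend on these three sets of data.

The knots and the degree have received much attention. Gahalaut, Tomar and Douglas \cite{GTD} gave the estimates $\kappa(M)\le Cp^{2d}4^{pd}$ and $\kappa(A)\le Cp^{2d+2}4^{pd}$ for $p$-refinement in $d$ dimensions. These rest on the stability bound of Scherer and Shadrin \cite{SS}, whose polynomial factor was recently reduced by Zhong \cite{Zhong}. For B-splines the exponential growth is real: on one element $\kappa(M)=\binom{2p+1}{p}^d$, see \cite{LS}. Fine meshes are analyzed in \cite{Garoni}, and numerical laws in $h$ and $p$ are proposed in \cite{Gervasio}. The effect of the parameterization and of the knot spacing is bounded in \cite{PJ}.

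The estimates in \cite{GTD} are derived with all weights equal. However, the weights of the solution space need not be those of the geometry \cite{GIFT}, and they have been used as free parameters to improve accuracy \cite{TS}. Optimality results such as \cite{DP} compare bases of one fixed space, whereas a change of weights changes the space. This leads to a question that, as far as we know, has not been asked: \emph{is exponential growth a property of NURBS or only of B-splines, and what is the smallest condition number that the weights allow?}

We answer it for uniform meshes of a cube with $n$ elements per direction and $C^{p-1}$ regularity. Theorems \ref{th:upper} and \ref{th:lower} give
\begin{equation}
\label{eq:main}
\inf_{w}\kappa(M_w)=\exp\Big((d+o(1))\,\pi\sqrt{p+\min\{n,p\}}\Big),\qquad p\to\infty,
\end{equation}
uniformly in $n$. The infimum is over all positive weights, including those without product structure. The same formula holds for the stiffness matrix when the infimum is over product weights, $n\ge3$, and $\log n=o(\sqrt p)$. Thus the optimal growth is root-exponential. Its exponent increases by the factor $\sqrt2$ as $n$ goes from $1$ to $p$, and then it stops increasing.

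The reason is that the weights can move the basis functions into geometrically graded boundary layers. In one variable, a layer of $m$ functions costs a factor $e^{\pi\sqrt{2m}}$. The main step of the lower bound shows that one of the two layers must hold almost $(p+\min\{n,p\})/2$ functions. Otherwise some block of basis functions is nearly dependent, at a far higher cost.

Several of our tools are classical. Exponential clustering of poles goes back to Zolotarev and Newman \cite{Newman}. Tapered clustering and the related Blaschke products are known from rational approximation and quadrature \cite{Andersson,TNW}. Bounding coefficients by means of an alternating function is a standard device \cite{Gautschi,deBoor90}. We also use the geometric and probabilistic descriptions of B-splines \cite{CS,KMR}, and an iteration of Collatz--Wielandt type \cite{LN}.

In what follows $p\ge2$, and $c$ and $C$ are positive constants that depend neither on $p$ and $n$ nor on the weights. We write $a\lesssim b$ for $a\le p^Cb$. The norm $\|\cdot\|$ is the $L^2$-norm of a function or the Euclidean norm of a vector.

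Section \ref{Sec:Model} defines the matrices, and Section \ref{Sec:Splines} collects estimates for B-splines and NURBS. The upper and lower bounds are proved in Section \ref{Sec:Est}. Section \ref{Sec:One} gives sharper results on the coarsest mesh, and Section \ref{Sec:Concl} contains our conclusions.

\section{Model problem and its discretization}
\label{Sec:Model}

We consider the Poisson equation with homogeneous Dirichlet conditions on the unit cube, with mesh size $h=1/n$. A dilation does not change condition numbers, so we work on $\Omega=(0,n)^d$ with elements of size one. Put
\[
t_k=\min\{\max\{k,0\},n\}\quad(k\in\mathbb{Z}),\qquad J=n+p-1 .
\]
The B-splines of degree $p$ on the open uniform knot vector are \cite{deBoor78}
\[
N_j(x)=(t_{j+1}-t_{j-p})\,[t_{j-p},\dots,t_{j+1}](\cdot-x)_+^p,\qquad 0\le j\le J .
\]
They satisfy $N_{J-j}(n-x)=N_j(x)$. Those active on the element $(k,k+1)$ are $N_k,\dots,N_{k+p}$.

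For $\mathbf j\in\{0,\dots,J\}^d$ let $N_{\mathbf j}=N_{j_1}\otimes\dots\otimes N_{j_d}$. Positive weights $w_{\mathbf j}$ define the weight function and the NURBS basis
\[
W=\sum_{\mathbf j}w_{\mathbf j}N_{\mathbf j},\qquad R_{\mathbf j}=\frac{w_{\mathbf j}N_{\mathbf j}}{W}.
\]
The mass and stiffness matrices are
\[
M_w=\Big(\int_\Omega R_{\mathbf i}R_{\mathbf j}\Big)_{\mathbf i,\mathbf j\in\{0,\dots,J\}^d},\qquad
A_w=\Big(\int_\Omega \nabla R_{\mathbf i}\cdot\nabla R_{\mathbf j}\Big)_{\mathbf i,\mathbf j\in\{1,\dots,J-1\}^d},
\]
and $\kappa=\lambda_{\max}/\lambda_{\min}$. No diagonal scaling is applied.

For $d=1$, let $\hat M$ and $\hat A$ be the mass and stiffness matrices on the indices $1,\dots,J-1$. We speak of \emph{product weights} if $w_{\mathbf j}=w^1_{j_1}\cdots w^d_{j_d}$, where the factors may differ between directions. In that case
\begin{equation}
\label{eq:kron}
M_w=M_{w^1}\otimes\dots\otimes M_{w^d},\qquad
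A_w=\sum_{l=1}^d\hat M_1\otimes\dots\otimes\hat A_l\otimes\dots\otimes\hat M_d .
\end{equation}
The row sums of a univariate mass matrix are at most $p+1$, and hence so are its eigenvalues.

The following notation is fixed for the whole paper:
\[
m=\frac{p+\min\{n,p\}}2,\qquad L=\pi\sqrt{2m},\qquad \omega=\frac1{100p^3},\qquad K=\lceil p^{2/3}\rceil .
\]
We also put $\delta(x)=\min\{x,n-x,p\}$ and let $\sigma$ be a primitive of $1/\delta$ on $(0,n)$.

\section{Splines and their basic estimates}
\label{Sec:Splines}

This section is univariate. Sections \ref{Sub:Der} and \ref{Sub:First} treat ratios of B-splines and their behavior at the boundary. Section \ref{Sub:Loc} locates the NURBS basis functions for arbitrary weights. Section \ref{Sub:Dep} shows that consecutive B-splines are nearly dependent in the bulk of their supports.

\subsection{Derivatives and ratios of B-splines}
\label{Sub:Der}

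A B-spline of degree $q$ is proportional to the volume of a section of a simplex. By Brunn's theorem its $q$th root is concave on its support \cite{CS}. In particular,
\begin{equation}
\label{eq:logder}
-\frac{p}{t_{j+1}-x}\le\frac{N_j'(x)}{N_j(x)}\le\frac p{x-t_{j-p}},\qquad t_{j-p}<x<t_{j+1}.
\end{equation}

\begin{lemma}
\label{le:ratio}
For $1\le j\le J$ we have $(\log(N_j/N_{j-1}))'\ge1/\delta$ on $(t_{j-p},t_j)$. Consequently, for $k<j$ and $0<x\le y<n$,
\begin{equation}
\label{eq:tp}
N_j(x)N_k(y)\le e^{-(j-k)(\sigma(y)-\sigma(x))}N_j(y)N_k(x).
\end{equation}
\end{lemma}
\begin{proof}
Let $S$ be a multiset of $q+1$ knots and let $a<b$. Put
\[
Q_a=[S,a](\cdot-x)^q_+,\qquad Q_b=[S,b](\cdot-x)_+^q,\qquad Q=[S,a,b](\cdot-x)^{q+1}_+,
\]
and $v=Q'/((q+1)Q)$. The identity $[S,a]g=[S,a,b]((\cdot-b)g)$ gives $Q_a=Q\,(1+(b-x)v)$. Likewise $Q_b=Q\,(1+(a-x)v)$. Away from the knots, where $Q_a$ and $Q_b$ are positive,
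\begin{equation}
\label{eq:wr}
\Big(\log\frac{Q_b}{Q_a}\Big)'=\frac{(b-a)(-v'-v^2)}{(1+(b-x)v)(1+(a-x)v)} .
\end{equation}
Concavity of $Q^{1/(q+1)}$ means that $v'+v^2\le0$. So in every degree, the logarithmic derivative of a B-spline does not decrease when a knot moves to the right.

Now take $q=p$, $S=\{t_{j-p},\dots,t_j\}$, $a=t_{j-p-1}$ and $b=t_{j+1}$, and rescale $[a,b]$ to $[0,1]$. For $\lambda>1$ the function
\[
(x+\lambda(1-x))^{p+1}\,Q\Big(\frac{x}{x+\lambda(1-x)}\Big)
\]
is again a positive multiple of a B-spline with support $[0,1]$. Its interior knots lie to the right of those of $Q$. In the variable $s=\log(x/(1-x))$, this substitution translates $\psi=\log(Q/(1-x)^{p+1})$ to the right by $\log\lambda$ and adds a constant. By the first paragraph, $d\psi/ds=(p+1)(x(1-x)v+x)$ is therefore nonincreasing. Differentiating and undoing the rescaling, we obtain
\[
(1+(b-x)v)(1+(a-x)v)\le(x-a)(b-x)(-v'-v^2).
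\]
Hence \eqref{eq:wr} is at least $1/(x-a)+1/(b-x)$. This is at least $1/\delta(x)$, because $b-a\le2p$.

If the left side of \eqref{eq:tp} is nonzero, then $N_k,\dots,N_j$ are all positive on $[x,y]$, and \eqref{eq:tp} follows by integration.
\hfill\end{proof}

We shall also need the estimate
\begin{equation}
\label{eq:start}
\Big(\log\frac{N_j}{N_{j-1}}\Big)'(t_{j-p}+u)\ge\frac1u,\qquad 0<u<1,\quad1\le j\le J.
\end{equation}
For $j\le p$ it is contained in Lemma \ref{le:ratio}. For $j>p$, the function $N_j$ is a multiple of $u^p$ there, so by \eqref{eq:logder} the left side is at least $p/u-p/(1+u)\ge1/u$.

\subsection{B-splines on the first element}
\label{Sub:First}

For $0\le j\le p$ put
\[
\gamma_j=\binom pj\frac1{t_1\cdots t_j},\qquad \tilde N_j=N_j/\gamma_j .
\]
Note that $\gamma_{j+1}\le p\gamma_j$. We write $e_r$ and $h_r$ for the elementary and the complete symmetric polynomials.

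\begin{lemma}
\label{le:taylor}
On $[0,1]$ we have
\[
\tilde N_j=\sum_{r=0}^{p-j}a_{jr}x^{j+r},\qquad x^j=\sum_{r=0}^{p-j}b_{jr}\tilde N_{j+r},
\]
where $a_{j0}=b_{j0}=1$ and $|a_{jr}|,|b_{jr}|\le p^r/r!$. In particular, $|\tilde N_j/x^j-1|\le1/8$ for $0<x\le1/(10p)$.
\end{lemma}
\begin{proof}
The knot $0$ of $N_j$ has multiplicity $p+1-j$. Thus on $(0,1)$,
\[
N_j(x)=t_{j+1}[t_1,\dots,t_{j+1}]\big(t^{j-p-1}(t-x)^p\big).
\]
Expanding in powers of $x$ gives the first formula below, and Marsden's identity gives the second:
\[
a_{jr}=(-1)^r\frac{\binom p{j+r}}{\binom pj}h_r(t_1^{-1},\dots,t_{j+1}^{-1}),\qquad
b_{jr}=\frac{\binom p{j+r}}{\binom pj}e_r(t_1^{-1},\dots,t_{j+r}^{-1}).
\]
Each symmetric polynomial has $\binom{j+r}r$ terms of size at most one. So both coefficients are bounded in modulus by $\binom{p-j}r$.
\hfill\end{proof}

\subsection{Localization of NURBS}
\label{Sub:Loc}

Let the weights be arbitrary. For $1\le j\le J$ put $F_j=\sum_{i\ge j}R_i$. By \eqref{eq:tp}, $F_j$ increases strictly from $0$ to $1$ on $[t_{j-p},t_j]$. We call the point $x_j$ with $F_j(x_j)=1/2$ the $j$th \emph{median}. Then $x_1\le\dots\le x_J$ and $j-p<x_j<j$.

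\begin{lemma}
\label{le:decay}
If $i\ge j$ and $x\le x_j$, or if $i<j$ and $x\ge x_j$, then
\[
R_i(x)\le e^{-|i-j|\,|\sigma(x)-\sigma(x_j)|}.
\]
\end{lemma}
\begin{proof}
In the first case, \eqref{eq:tp} gives
\[
R_i(x)R_k(x_j)\le e^{-(i-j)(\sigma(x_j)-\sigma(x))}R_i(x_j)R_k(x),\qquad k<j .
\]
Sum over $k<j$ and use $R_i(x_j)\le1/2$. In the second case, sum the corresponding inequality over $k\ge j$.
\hfill\end{proof}

The next lemma takes the place of the usual inverse estimate.

\begin{lemma}
\label{le:inv}
Let $n\ge2$, $\lambda=\lambda_{\max}(\hat A)$ and $f=\sum c_jR_j$. Then:

{\rm(i)} $\min\{x_1,n-x_J\}\ge1/(4p\lambda)$, and in particular $4p\lambda>1$;

{\rm(ii)} $\int_x^{2x}f'^2\lesssim x^{-1}\max_{[x,2x]}f^2$ for $0<x\le1/4$;

{\rm(iii)} $\int_If'^2\lesssim\lambda\max_If^2$ for every interval $I$ with $|I|\ge1/2$ that lies in one element.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $R_0=1-R_1-\dots-R_p$, so $\int_0^1R_0'^2\le p\lambda$. Since $R_0(0)=1$, $R_0(x_1)=1/2$ and $x_1<1$, the Cauchy--Schwarz inequality and reflection give (i).

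Let $I$ lie in one element, and put $D(I)=\int_I(W'/W)^2$. If $|I|D(I)\le1$, then $W$ varies by a factor of at most $e$ on $I$. Markov's inequality for the polynomial $fW$, together with $f'=(fW)'/W-fW'/W$, then gives $\int_If'^2\lesssim|I|^{-1}\max_If^2$. If $|I|D(I)>1$, cover $I$ from left to right by subintervals $I'$ with $|I'|D(I')=1$, extending the last one to the left as needed. Almost every point is covered at most twice, so $\sum|I'|^{-1}\le2D(I)$. In both cases
\[
\int_If'^2\lesssim\big(|I|^{-1}+D(I)\big)\max_If^2 .
\]

Now $W'/W=\sum_jR_jN_j'/N_j$. By \eqref{eq:logder}, $|W'/W|\le p/x$ on $(0,1/2]$, which proves (ii). For $1\le j\le J-1$, \eqref{eq:logder} and Hardy's inequality give $\|R_jN_j'/N_j\|\le2p\|R_j'\|$. The same holds for $j=0$, where $N_0'/N_0=-p/(1-x)$, and for $j=J$. Hence $D(I)\lesssim\lambda$, which proves (iii).
\hfill\end{proof}

\subsection{Near dependence of B-splines}
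\label{Sub:Dep}

The next estimate does not involve the weights.

\begin{lemma}
\label{le:cancel}
For every $\eps\in(0,1/2)$ there are $\eta>0$ and $p_0$ with the following property. Let $p\ge p_0$, $0\le i\le J-K$, $x_*\in(0,n)$ and $\eps p\le i-x_*\le(1-\eps)p$. Then there are real $\alpha_1,\dots,\alpha_K$ such that
\[
\Big|N_i(x)+\sum_{j=1}^K\alpha_jN_{i+j}(x)\Big|\le e^{-K}N_i(x)\qquad\text{whenever }|\sigma(x)-\sigma(x_*)|\le2\eta .
\]
\end{lemma}
\begin{proof}
In this proof $c$ and $C$ depend only on $\eps$, and $p$ is large. Take $\eta\le\eps/4$. For the points $x$ in question, both $x-(i-p)$ and $v=i+1-x$ are then at least $\eps p/2$.

\emph{Step 1: a change of variable.} Put $u_k=t_k-x$ and $T=\{i-p,\dots,i+1\}$. By monotonicity there is a unique $\theta=\theta(x)$ such that $1-\theta u_k>0$ for all $k\in T$ and
\begin{equation}
\label{eq:saddle}
\sum_{k\in T}y_k=0,\qquad\text{where}\quad y_k=\frac{u_k}{1-\theta u_k}.
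\end{equation}
Let $Y=\max_T|y_k|$. We claim:

(a) at least $cp$ indices $k\in T$ satisfy $|y_k|\ge cY$;

(b) $1-\theta u_k>0$ and $cY\le y_k\le CY$ for $i+1\le k\le i+K+1$;

(c) $Y\ge c\,\delta(x)$.

Note that $u_k=\min\{k-x,n-x\}$ for $k\ge x$, and $u_k=-\min\{x-k,x\}$ for $k\le x$. Suppose that $\theta\ge0$, and put $g=1-\theta u_{i+1}$. For $0\le l\le v$ we have $u_{i+1-l}\ge(1-l/v)u_{i+1}$, so $1-\theta u_{i+1-l}\le g+l/v$. By \eqref{eq:saddle},
\[
p+2=\sum_{k\in T}\frac1{1-\theta u_k}\ge v\log(1+1/g),
\]
and thus $g\ge c$. Moreover $y_{i+1}\ge u_{i+1}\ge\eps\delta(x)/2$. For $\theta\le0$ the same argument applies at the left end of $T$. In both cases we have (c), and $1-\theta u_k\ge c$ on $T$.

On each side of $x$, at least $\eps p/4$ indices of $T$ have $|u_k|$ at least half the extreme value on that side. Since $1-\theta u_k\ge c$, for these indices $|y_k|$ is at least $c$ times the extreme value on that side. By \eqref{eq:saddle} the two extreme values $|y_{i-p}|$ and $y_{i+1}$ are comparable. This proves (a), and (b) for $k=i+1$. The rest of (b) follows from $u_{i+1}\le u_k\le(1+K/v)u_{i+1}$ and $K/v\to0$.

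Next put $\chi(x)=(1-\theta u_{i-p})/(1-\theta u_{i+2})$ and $\Sigma=\sum_Ty_k^2$. Differentiating \eqref{eq:saddle} gives $\theta'=\theta^2+(p+2)/\Sigma$. Therefore
\[
0<(\log\chi)'=\frac{(p+2)(y_{i+2}-y_{i-p})}{\Sigma}\le\frac CY\le\frac C\delta,
\]
and so
\begin{equation}
\label{eq:chi}
|\chi(x)/\chi(x_*)-1|\le C\eta .
\end{equation}

\emph{Step 2: an integral representation.} Let $\Phi_j(\zeta)=\prod_{k=j-p}^{j+1}(1-\zeta u_k)^{-1}$. Summing the residues to the right of $\theta$ shows that
\[
\bar N_j(x):=\frac{N_j(x)}{t_{j+1}-t_{j-p}}=\frac1{2\pi}\int_{\mathbb R}\Phi_j(\theta+\ii\xi)\,d\xi,\qquad i\le j\le i+K .
\]
We have $\Phi_i(\theta+\ii\xi)=\Phi_i(\theta)\prod_T(1-\ii\xi y_k)^{-1}$. Hence $\bar N_i(x)/\Phi_i(\theta)$ is the value at $0$ of the density of $\sum_Ty_kX_k$, where the $X_k$ are independent standard exponential variables. This density is log-concave, with mean zero and variance $\Sigma\le(p+2)Y^2$. Its maximum is at least $(12\Sigma)^{-1/2}$. A log-concave density on $\mathbb R$ is, at its mean, at least $1/e$ times its maximum \cite{Fradelizi}. Thus
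\begin{equation}
\label{eq:Nlow}
\bar N_i(x)\ge c\,\Phi_i(\theta)/(Y\sqrt p).
\end{equation}

\emph{Step 3: the coefficients.} For $0\le l<K$ let $a_l=t_{i-p+l}$ and $b_l=t_{i+2+l}$, so that $a_l<x<b_l$. The function $\Psi_j(t)=\prod_{l<j}(t-a_l)/(t-b_l)$ has exactly $j$ poles, counted with multiplicity. So $\Psi_0,\dots,\Psi_K$ span all quotients of polynomials of degree at most $K$ by $\prod_{l<K}(t-b_l)$. One such quotient is
\[
\Psi(t)=\prod_{l<K}\frac{(t-b_0)-(t-a_0)/\chi(x_*)}{t-b_l}\cdot\frac{b_l-a_0}{b_0-a_0}.
\]
Since $\Psi(a_0)=1$, we can write $\Psi=1+\sum_{j=1}^K\bar\alpha_j\Psi_j$, with real $\bar\alpha_j$ independent of $x$. For $t=x+1/\zeta$ we have $\Phi_{i+j}(\zeta)=\Phi_i(\zeta)\Psi_j(t)$. Therefore
\begin{equation}
\label{eq:comb}
\bar N_i(x)+\sum_{j=1}^K\bar\alpha_j\bar N_{i+j}(x)=\frac1{2\pi}\int_{\mathbb R}\Phi_i(\theta+\ii\xi)\,\Psi\Big(x+\frac1{\theta+\ii\xi}\Big)d\xi .
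\end{equation}
In this integral the $l$th factor of $\Psi$ equals
\[
\frac{(1-\ii\xi y_{i+2})-(1-\ii\xi y_{i-p})\chi(x)/\chi(x_*)}{1-\ii\xi y_{i+2+l}}\cdot\frac{y_{i+2+l}-y_{i-p}}{y_{i+2}-y_{i-p}} .
\]
By (b) and \eqref{eq:chi} its modulus is at most $C(\eta+|\xi|Y)$. By (a), the modulus of \eqref{eq:comb} is then at most
\[
\frac{\Phi_i(\theta)}Y\int_0^\infty\big(C(\eta+u)\big)^K(1+c^2u^2)^{-cp/2}\,du .
\]
Fix $\eta$ so small that $2C\eta\le e^{-2}$. The range $u\le\eta$ contributes at most $e^{-2K}$ to the integral. The range $u\ge\eta$ contributes $e^{O(K)}(1+c^2\eta^2)^{-cp/2}$, which is also at most $e^{-2K}$ because $K=o(p)$. Comparison with \eqref{eq:Nlow} proves the lemma.
\hfill\end{proof}

\section{Estimates of condition number}
\label{Sec:Est}

We construct good weights in Section \ref{Sub:Upper}. In Section \ref{Sub:Lower} we prove lower bounds with the same leading exponent. Both arguments start in one variable.

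\subsection{Upper bounds}
\label{Sub:Upper}

Our first main result is the following.

\begin{theorem}
\label{th:upper}
There is an absolute constant $C$ such that, for all $p\ge2$, $n\ge1$ and $d\ge1$, there are product weights $w$ and $w'$ with
\[
\kappa(M_w)\le p^{Cd}e^{dL},\qquad\kappa(A_{w'})\le p^{Cd}n^2e^{dL}.
\]
\end{theorem}

The proof is divided among Lemmas \ref{le:prod}--\ref{le:uni}. Let
\[
\mathcal K(s)=2\log\coth(|s|/2),\qquad\text{so that}\quad\int_{\mathbb R}\mathcal K=\pi^2 .
\]
Suppose that $0\le\rho\le\sqrt p$ and $\int_{\mathbb R}\rho=\mu\in\{1,\dots,p\}$. Choose $s_1<\dots<s_\mu$ with $\int_{-\infty}^{s_l}\rho=l-\frac12$, and put
\begin{equation}
\label{eq:V}
z_l=e^{s_l},\qquad V(y)=\prod_{l=1}^\mu\Big(1+\frac y{z_l}\Big)=\sum_{j=0}^\mu V_jy^j,\qquad B(y)=\frac{V(-y)}{V(y)} .
\end{equation}
For $P=\sum_{j\le\mu}P_jy^j$ let $\|P\|_V=\max_j|P_j|/V_j$.

\begin{lemma}
\label{le:prod}
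We have $B(e^s)^2\lesssim e^{-(\mathcal K*\rho)(s)}$ for all $s$. There are intervals $I_0<z_1<I_1<\dots<z_\mu<I_\mu$ in $[z_1/e,ez_\mu]$, each of logarithmic length $1/(3p)$, on which also $B(e^s)^2\gtrsim e^{-(\mathcal K*\rho)(s)}$. If $y_l\in I_l$ and $\deg P\le\mu$, then
\begin{equation}
\label{eq:alt}
\|P\|_V\le\max_l|P(y_l)/V(-y_l)| .
\end{equation}
\end{lemma}
\begin{proof}
We have $-\log B(e^s)^2=\sum_l\mathcal K(s-s_l)$. The truncation $\mathcal K_*=\min\{\mathcal K,\mathcal K(1/(3p))\}$ has total variation $O(\log p)$, and $\int(\mathcal K-\mathcal K_*)=O(1/p)$. The counting function of the $s_l$ differs from the primitive of $\rho$ by at most $1/2$. Integration by parts gives
\[
\sum_l\mathcal K_*(s-s_l)=(\mathcal K*\rho)(s)+O(\log p).
\]
Since $\mathcal K\ge\mathcal K_*$, the first claim follows. The $s_l$ are at least $1/p$ apart. So we can choose the $I_l$ at logarithmic distance at least $1/(3p)$ from all the $z_l$, and there the truncation has no effect.

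The coefficient $\ell_{lj}$ of $y^j$ in the Lagrange polynomial of the node $y_l$ has sign $(-1)^{j+l}$, and $V(-y_l)$ has sign $(-1)^l$. Interpolating $V(-y)$ therefore gives $V_j=\sum_l|\ell_{lj}||V(-y_l)|$, which implies \eqref{eq:alt}.
\hfill\end{proof}

We now fix $\beta\in[0,1]$. The value $\beta=0$ will serve for the mass matrix, and $\beta=1/d$ for the stiffness matrix. Given an integer $1\le\mu\le m$, let $\Lambda=\pi\sqrt{2\mu}\le L$ and
\[
\pi^2\rho(s)=(1-\beta)\Lambda+(1-2\beta)(s-\log\omega)\qquad\text{for }-\Lambda\le s-\log\omega\le0,
\]
with $\rho=0$ elsewhere. Then $0\le\rho\le\sqrt p$ and $\int\rho=\mu$. We call the corresponding $V$ the \emph{layer polynomial} of degree $\mu$. With $\tau=3(p+1)\omega$ it satisfies
\begin{equation}
\label{eq:Vratio}
e^{-L}\lesssim\Big(\sum_lz_l^{-1}\Big)^{-1}\le\frac{V_{j-1}}{V_j}\le\sum_lz_l\le\tau .
\end{equation}

\begin{lemma}
\label{le:layer}
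Let $V$ be the layer polynomial of degree $\mu$. Suppose that $w_j\gamma_j=V_j$ for $j\le\mu$, and $w_j\gamma_j\le V_\mu$ for $\mu<j\le p$. Then every $f=\sum c_jR_j$ satisfies
\[
\max_{j\le\mu}|c_j|\le p^Ce^{(1-\beta)L/2}\,\|x^{-\beta}f\|_{L^2(0,1)}+\tfrac12\max_{j\le p}|c_j| .
\]
\end{lemma}
\begin{proof}
Within distance one of the support of $\rho$, the function $\mathcal K*\rho$ exceeds the affine function defining $\pi^2\rho$ by at most a constant. By Lemma \ref{le:prod}, $B(y)^{-2}\lesssim e^{(1-\beta)L}y^{1-2\beta}$ on each $I_l$. Averaging over $I_l$ with respect to $dy/y$, we find $y_l\in I_l$ with
\begin{equation}
\label{eq:nodes}
|f(y_l)/B(y_l)|^2\lesssim e^{(1-\beta)L}\int_0^1f^2x^{-2\beta}\,dx .
\end{equation}
Let $\Pi$ denote polynomial interpolation at $y_0,\dots,y_\mu$. These nodes lie in $(0,3\omega]$, where $W\le4V$ by Lemma \ref{le:taylor}. So \eqref{eq:alt} gives
\begin{equation}
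\label{eq:PifW}
\|\Pi(fW)\|_V\le4\max_l|f(y_l)/B(y_l)| .
\end{equation}

If $\deg P\le\mu$, then $\Pi(xP)=xP-P_\mu\prod_l(x-y_l)$. Since $y_{l-1}<z_l$, removing the largest factor from each monomial shows that
\[
e_{r+1}(y_0,\dots,y_\mu)\le\tau\,e_r(z_1,\dots,z_\mu).
\]
Together with $V_j=V_\mu e_{\mu-j}(z_1,\dots,z_\mu)$ and \eqref{eq:Vratio}, this yields $\|\Pi(xP)\|_V\le2\tau\|P\|_V$. Hence $\|\Pi(V_jx^{j+r})\|_V\le(2\tau)^r$ for $j\le\mu$ and $r\ge0$. By Lemma \ref{le:taylor},
\begin{align*}
\|\Pi(w_jN_j)-V_jx^j\|_V&\le e^{2p\tau}-1\le4p\tau&&(j\le\mu),\\
\|\Pi(w_jN_j)\|_V&\le2\tau e^{2p\tau}\le4p\tau&&(\mu<j\le p).
\end{align*}
Since $4p(p+1)\tau\le1/2$, it follows that
\[
\Big\|\Pi(fW)-\sum_{j\le\mu}c_jV_jx^j\Big\|_V\le\tfrac12\max_{j\le p}|c_j| .
\]
Now apply \eqref{eq:nodes} and \eqref{eq:PifW}.
\hfill\end{proof}

\begin{lemma}
\label{le:uni}
Let $\varrho(x)=\min\{x,n-x\}$. For every $\beta\in[0,1]$ there are univariate weights such that $\lambda_{\max}(\hat A)\lesssim e^L$ and
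\begin{equation}
\label{eq:weighted}
\|c\|^2\lesssim n^{2\beta}e^{(1-\beta)L}\int_0^nf^2\varrho^{-2\beta}\qquad\text{for all }f=\sum c_jR_j .
\end{equation}
\end{lemma}
\begin{proof}
Write $r_j=w_jN_j/(w_{j-1}N_{j-1})$, and let $\zeta_j\in(t_{j-p},t_j)$ be the point where this increasing function equals one. Suppose that $w_j=V_j/\gamma_j$ for $j\le\mu$, with $V$ a layer polynomial. Then Lemma \ref{le:taylor} and \eqref{eq:Vratio} give
\begin{equation}
\label{eq:zeta}
e^{-L}\lesssim\zeta_j\le1/(10p),\qquad1\le j\le\mu .
\end{equation}

\emph{The case $n\le p$.} We use two layers. Let $V$ and $\tilde V$ be the layer polynomials of degrees $\mu=\lceil J/2\rceil\le m$ and $J-\mu$. Put
\[
w_j=V_j/\gamma_j\quad(j\le\mu),\qquad w_{J-j}=a\tilde V_j/\gamma_j\quad(j\le J-\mu),
\]
where $a$ is chosen so that the two definitions of $w_\mu$ agree. By \eqref{eq:Vratio}, $w_{j+1}\le p\tau w_j$ for $j\ge\mu$. Since $p^2\tau\le1$, the numbers $w_j\gamma_j$ are nonincreasing for $\mu\le j\le p$. So Lemma \ref{le:layer} applies at the left end, and by reflection at the right end. Every index belongs to one of the layers, so the term $\frac12\|c\|_\infty$ can be absorbed. As $J+1\le2p$, we obtain \eqref{eq:weighted}.

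\emph{The case $n>p$.} We use one layer, with $\mu=p=m$ and $w_j=V_j/\gamma_j$ for $j\le p$. The remaining weights are defined successively by $\zeta_{k+p}=k+1/8$ for $1\le k\le n-1$. Lemma \ref{le:layer} bounds $c_0,\dots,c_p$ as required.

Let $k\ge1$ and $x\in[k+1/2,k+1)$. By \eqref{eq:start} and \eqref{eq:zeta}, $r_j(x)\ge4$ for $k<j\le k+p$. Thus $R_{k+p-l}(x)\le4^{-l}R_{k+p}(x)$ and $R_{k+p}(x)\ge3/4$. A suitable choice of $x$ gives
\[
|c_{k+p}|\le2\|f\|_{L^2(k,k+1)}+\sum_{l=1}^p4^{-l}|c_{k+p-l}| .
\]
By Young's inequality, $\|(c_j)_{j>p}\|\le2\|f\|+\frac13\|c\|$. Since $\varrho\le n$, this proves \eqref{eq:weighted}.

\emph{The maximum eigenvalue.} In both cases there is a number $g$ with $e^{-L}\lesssim g\le1/8$ such that each $\zeta_j$ has distance at least $g$ from $t_{j-p}$ and from $t_j$. We have $R_j\le\min\{1,r_j\}$, so \eqref{eq:start} and its reflection give
\[
R_j(x)\le\frac{x-t_{j-p}}g\quad(j\ge1),\qquad R_j(x)\le\frac{t_{j+1}-x}g\quad(j\le J-1)
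\]
on the support of $R_j$. By \eqref{eq:logder}, and because $N_0$ decreases and $N_J$ increases, $|R_jN_j'/N_j|\le p/g$ for all $j$. Hence
\[
|R_j'|=\Big|R_j\frac{N_j'}{N_j}-R_j\sum_kR_k\frac{N_k'}{N_k}\Big|\le\frac{p(p+2)}g .
\]
For $1\le j\le J-1$ the total variation of $R_j=F_j-F_{j+1}$ is at most $2$. Thus $\|R_j'\|^2\lesssim e^L$. Each row of $\hat A$ has at most $2p+1$ nonzero entries, so $\lambda_{\max}(\hat A)\lesssim e^L$.
\hfill\end{proof}

{\em Proof of Theorem \ref{th:upper}}.
We use the weights of Lemma \ref{le:uni} in every direction. For the mass matrix take $\beta=0$ and apply \eqref{eq:kron}.

For the stiffness matrix take $\beta=1/d$. By \eqref{eq:kron}, $\lambda_{\max}(A_{w'})\le p^{Cd}e^L$. Let $f=\sum c_{\mathbf j}R_{\mathbf j}$ vanish on $\partial\Omega$. The Gram matrix for the density $\prod_l\varrho(x_l)^{-2/d}$ is a Kronecker power. So \eqref{eq:weighted}, the inequality of the means and Hardy's inequality give
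\[
\frac{\|c\|^2}{p^{Cd}n^2e^{(d-1)L}}\le\int_\Omega f^2\prod_{l=1}^d\varrho(x_l)^{-2/d}\le\frac1d\sum_{l=1}^d\int_\Omega\frac{f^2}{\varrho(x_l)^2}\le\frac4d\int_\Omega|\nabla f|^2 .
\]
This is the required lower bound on $\lambda_{\min}(A_{w'})$.
\hfill\endproof

\subsection{Lower bounds}
\label{Sub:Lower}

Our second main result shows that the exponent $dL$ is sharp to leading order.

\begin{theorem}
\label{th:lower}
For every $\eps>0$ and $d\ge1$ there is a $p_0$ such that the following holds for $p\ge p_0$.

{\rm(i)} For all $n\ge1$ and all positive weights, $\kappa(M_w)\ge e^{(1-\eps)dL}$.

{\rm(ii)} For all $n\ge3$ and all product weights, $\kappa(A_w)\ge e^{(1-\eps)dL}$.
\end{theorem}

We fix $\eps\in(0,1/20)$ and prove the theorem with $12\eps$ in place of $\eps$. For the rest of this section $p$ is large, independently of $n$ and of the weights. Recall that $\pi\sqrt p\le L\le\pi\sqrt{2p}$.

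\begin{definition}
Univariate weights are \emph{degenerate} if there is an $f=\sum_{j=1}^{J-1}c_jR_j$, with $c$ supported on at most $p+1$ consecutive indices, such that $\|c\|_\infty=1$ and $\max|f|\le\exp(-p^{3/5})$.
\end{definition}

\begin{lemma}
\label{le:count}
If the weights are not degenerate, then one of the intervals $(0,\omega)$ and $(n-\omega,n)$ contains more than $m-5\eps p$ medians.
\end{lemma}
\begin{proof}
Suppose that each contains at most $m-5\eps p$. Let $j_-,\dots,j_+$ be the indices of the remaining medians. Their number is at least $J-2m+10\eps p\ge10\eps p-1$. The shifts $\nu_j=j-x_j$ satisfy $\nu_{j+1}\le\nu_j+1$. Since $m\le p$,
\[
\nu_{j_-}\le(1-5\eps)p+1,\qquad\nu_{j_+}\ge5\eps p-1 .
\]
Let $j_0\ge j_-$ be the least index such that $\nu_j\ge\eps p$ for all $j_0\le j\le j_+$. Then $j_0=j_-$ or $\nu_{j_0}\le\eps p+1$. In either case, the $\lfloor3\eps p\rfloor$ indices starting at $j_0$ do not exceed $j_+$, and they satisfy
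\[
\eps p\le j-x_j\le(1-\eps)p .
\]
Their medians lie in a subinterval of $[\omega,n-\omega]$ of length at most $2p$. On it $\sigma$ varies by $O(\log p)$. So among these indices there is a block $i-K,\dots,i+2K$ with
\[
\sigma(x_{i+2K})-\sigma(x_{i-K})=O\Big(\frac{K\log p}{\eps p}\Big)\le\eta,
\]
where $\eta$ is given by Lemma \ref{le:cancel}. Apply that lemma with $x_*=x_i$, and let
\[
f=\frac{w_i}W\Big(N_i+\sum_{j=1}^K\alpha_jN_{i+j}\Big)=\sum_{j=i}^{i+K}c_jR_j,\qquad c_i=1 .
\]
Where $|\sigma(x)-\sigma(x_i)|\le2\eta$, we have $|f|\le e^{-K}$. Elsewhere, Lemma \ref{le:decay} with the medians $x_{i-K}$ and $x_{i+2K}$ gives $|f|\le(K+1)e^{-\eta K}\|c\|_\infty$. Hence the weights are degenerate.
\hfill\end{proof}

To exploit a crowded layer we use Zolotarev's theorem \cite{Akhiezer}, with the explicit bound from \cite[Section 3]{BT}. For $0<u<v$ and $q\ge1$ there are $z_1,\dots,z_q\in[u,v]$ such that
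\begin{equation}
\label{eq:zol}
\max_{u\le x\le v}\prod_{l=1}^q\frac{|z_l-x|}{z_l+x}\le2\exp\Big(-\frac{\pi^2q}{2\log(4v/u)}\Big).
\end{equation}
From now on $G=\lceil p^{3/4}\rceil$ and $q=G-3K$.

\begin{lemma}
\label{le:group}
Let the weights be nondegenerate. Let $e^{-b}=x_{k+1}\le\dots\le x_{k+G}=e^{-a}$ be consecutive medians in $(0,\omega)$, and put $E=\pi^2q/(b-a+4)$. Then $b-a\ge p^{1/8}$, and there is an $f=\sum_{j=1}^{J-1}c_jR_j$ with $\|c\|_\infty=1$ and
\[
\|f\|^2\lesssim e^{-E-a}.
\]
If $n\ge2$, then also $\|f'\|^2\lesssim e^{-E+b}+e^{-2K}\lambda_{\max}(\hat A)$.
\end{lemma}
\begin{proof}
Since $x_j>j-p$, we have $k+G\le p$. Let $i=k+K$, take the points of \eqref{eq:zol} for the interval $I=[e^{-b-1},e^{-a+1}]$, and put
\[
P(x)=\lambda x^i\prod_{l=1}^q(z_l-x),\qquad P^+(x)=\lambda x^i\prod_{l=1}^q(z_l+x)=\sum_j|P_j|x^j .
\]
Write $P=\sum_{j=i}^p\alpha_j\tilde N_j$ on $[0,1]$, and define on $[0,n]$
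\[
f=\frac1W\sum_{j=i}^{i+q+K}\alpha_j\tilde N_j=\sum_{j=k+K}^{k+G-K}c_jR_j .
\]
We choose $\lambda>0$ so that $\|c\|_\infty=1$. On $I$ we have $px\le1/100$, and the two expansions of Lemma \ref{le:taylor} give
\[
|P-fW|\le2P^+\sum_{r>K}\frac{(px)^r}{r!}\le e^{-K}P^+,\qquad
P^+\le e^{px}\sum_{j=i}^{i+q}|\alpha_j|x^j\le4W .
\]
By \eqref{eq:zol}, $|f|\le8(e^{-E/2}+e^{-K})$ on $I$. Since $\sigma'\ge1/x$, Lemma \ref{le:decay} gives
\begin{equation}
\label{eq:tails}
|f(x)|\lesssim(xe^b)^K\quad(x\le e^{-b}),\qquad|f(x)|\lesssim(xe^a)^{-K}\quad(x\ge e^{-a}).
\end{equation}
Thus $\max|f|\lesssim e^{-E/2}+e^{-K}$.

If $b-a<p^{1/8}$, then $E\ge p^{5/8}$ and the weights would be degenerate. So $b-a\ge p^{1/8}$. This implies $E\le2K$ and $\max|f|\lesssim e^{-E/2}$. Together with \eqref{eq:tails}, this gives the bound on $\|f\|^2$.

Summing Lemma \ref{le:inv}(ii) over dyadic intervals, and using \eqref{eq:tails} below $e^{-b-1}$, we get $\int_0^{1/2}f'^2\lesssim e^{-E+b}$. On $[1/2,n]$ we have $|f|\lesssim e^{-K}$, and $f$ vanishes outside $p+1$ elements. There we apply Lemma \ref{le:inv}(iii).
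\hfill\end{proof}

Consider nondegenerate weights. By Lemma \ref{le:count} and $m\ge p/2$, after a reflection if necessary, at least $(1-10\eps)m$ medians lie in $(0,\omega)$. Divide them into groups of $G$ consecutive medians and discard the remainder. Lemma \ref{le:group} assigns to the group $g$ an interval $[a_g,b_g]\subset(0,\infty)$ and a number $E_g$. These intervals have disjoint interiors. We define the \emph{profile} of the weights by
\[
\varphi(s)=\max_g\big(E_g-\max\{s-a_g,\;b_g-s\}\big).
\]
It is Lipschitz continuous with constant one.

\begin{lemma}
\label{le:profile}
Suppose that all the intervals $[a_g,b_g]$ lie in $[0,H]$, and that all but at most two lie in a set of measure at most $4dL$. Then
\[
2\int_0^H\varphi_+\ge(1-11\eps)L^2 .
\]
\end{lemma}
\begin{proof}
There are at least $(1-10\eps)m/G-1$ groups, and $m/G$ is of order $p^{1/4}$. Only $O(dp^{1/6})$ groups have $\Delta_g=b_g-a_g>p^{1/3}$. For each of the others $p^{1/8}\le\Delta_g\le p^{1/3}$, and therefore
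\[
\int_{a_g}^{b_g}\varphi\ge\Delta_g(E_g-\Delta_g)=(1-o(1))\pi^2G .
\]
Sum over these groups and use $L^2=2\pi^2m$.
\hfill\end{proof}

\subsubsection{Mass matrix}

Weights without product structure are handled by the next lemma.

\begin{lemma}
\label{le:tensor}
Let $r>0$, and suppose that $\max_j(M_u^{-1})_{jj}\ge r^2$ for all univariate weights $u$. Then $\max_{\mathbf j}(M_w^{-1})_{\mathbf{jj}}\ge r^{2d}$ for all weights $w$ in $d$ variables.
\end{lemma}
\begin{proof}
Let $U=\sum u_jN_j$ and $\Gamma_u=(\int N_iN_j/U^2)$, and put $\mathcal F(u)_j=((\Gamma_u^{-1})_{jj})^{1/2}$. Then $(M_u^{-1})_{jj}=(\mathcal F(u)_j/u_j)^2$. The map $\mathcal F$ is continuous and preserves the componentwise order. So the sequence
\[
u^0=\mathbf1,\qquad u^{k+1}=\mathbf1+\mathcal F(u^k)/r
\]
is nondecreasing, and $\mathcal F(u^k)\ge r(u^k-\mathbf1)$. A finite limit $u$ would satisfy $\mathcal F(u)_j<ru_j$ for all $j$, contrary to the hypothesis. Hence $\max_ju_j^k\to\infty$.

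For $u=u^k$ choose $\mathbf j$ to maximize $u_{j_1}\cdots u_{j_d}/w_{\mathbf j}$, and call the maximum $a$. Then $aW\ge U\otimes\dots\otimes U$. The $d$-variate matrix $\Gamma_w$ therefore satisfies $\Gamma_w\le a^2\Gamma_u\otimes\dots\otimes\Gamma_u$ in the sense of quadratic forms. Inverting, we get
\[
(M_w^{-1})_{\mathbf{jj}}\ge\prod_{l=1}^d\Big(\frac{\mathcal F(u)_{j_l}}{u_{j_l}}\Big)^2\ge r^{2d}\prod_{l=1}^d\Big(1-\frac1{u_{j_l}}\Big)^2 .
\]
By the choice of $\mathbf j$, each $u_{j_l}$ is at least $(\min w/\max w)\max_ju_j$. Let $k\to\infty$.
\hfill\end{proof}

{\em Proof of Theorem \ref{th:lower}}(i).
First let $d=1$ and $e^T=\max_j(M_w^{-1})_{jj}$. We claim that $T\ge(1-11\eps)L-C\log p$, and we may assume $T\le L$. Every $f=\sum c_jR_j$ with $\|c\|_\infty=1$ satisfies $\|f\|^2\ge e^{-T}$. So the weights are not degenerate, and Lemma \ref{le:group} gives
\[
0<E_g+a_g\le T':=T+C\log p\qquad\text{for all }g .
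\]
All intervals $[a_g,b_g]$ but the last therefore lie in $[0,T']\subset[0,2L]$. Moreover $\varphi(s)\le T'-s$. Lemma \ref{le:profile} gives $T'^2\ge(1-11\eps)L^2$, which proves the claim.

By Lemma \ref{le:tensor}, $\lambda_{\min}(M_w)\le p^{Cd}e^{-(1-11\eps)dL}$ for all weights in $d$ variables. The constant function gives $\lambda_{\max}(M_w)\ge(n/(n+p))^d\ge(p+1)^{-d}$. The result follows.
\hfill\endproof

\subsubsection{Stiffness matrix}

Here the directions interact through a common scale $s$, over which we shall average.

\begin{lemma}
\label{le:mean}
Let $\varphi$ be Lipschitz continuous with constant one on $[0,H]$, and suppose that $Q=(2\int_0^H\varphi_+)^{1/2}>0$. Then
\[
\frac1H\int_0^H\varphi+\frac H2\ge Q .
\]
\end{lemma}
\begin{proof}
If $\varphi\ge0$, the left side is $Q^2/(2H)+H/2\ge Q$. Otherwise $\varphi$ vanishes at an endpoint of each component of $\{\varphi\ne0\}$. Let $a$ be the measure of $\{\varphi>0\}$. Then $\int\varphi_+\le a^2/2$ and $\int\varphi_-\le(H-a)^2/2$. So $Q\le a\le H$, and
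\[
\int_0^H\varphi\ge\frac{Q^2-(H-Q)^2}2=HQ-\frac{H^2}2 .
\]
\hfill\end{proof}

{\em Proof of Theorem \ref{th:lower}}(ii).
In this proof the constants depend on $d$. We may assume that $\kappa=\kappa(A_w)\le e^{dL}$. Since $n\ge3$, the functions $R_1,\dots,R_{p+1}$ vanish on the boundary, and they sum to one on $[1,2]$. So $\lambda_{\max}(\hat M_l)\ge1/(p+1)$. By \eqref{eq:kron},
\[
\lambda:=\max_l\lambda_{\max}(\hat A_l)\lesssim\lambda_{\max}(A_w).
\]
Let $f_l$ be a NURBS function of direction $l$ that vanishes at $0$ and $n$, with coefficients of maximum norm one. Testing $A_w$ with $f_1\otimes\dots\otimes f_d$ gives
\begin{equation}
\label{eq:test}
\frac1\kappa\lesssim\frac1\lambda\sum_{l=1}^d\|f_l'\|^2\prod_{k\ne l}\|f_k\|^2 .
\end{equation}
Taking single basis functions in all directions but one, we find that
\begin{equation}
\label{eq:test1}
e^{-dL}\lesssim\|f_l'\|^2/\lambda+\|f_l\|^2 .
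\end{equation}
By Lemma \ref{le:inv}(iii), this excludes degenerate weights in every direction. So each direction has a profile $\varphi_l$.

Put $H=\log(4p\lambda)$. By Lemma \ref{le:inv}(i), all the intervals $[a_g,b_g]$ lie in $[0,H]$. Inserting the functions of Lemma \ref{le:group} into \eqref{eq:test1} gives
\[
e^{-dL}\lesssim e^{b_g-H}+e^{-a_g}+e^{-2K}.
\]
Hence each interval meets $[0,2dL]\cup[H-2dL,H]$. In each direction, all but at most two of the intervals are contained in this set. Lemmas \ref{le:profile} and \ref{le:mean} now give
\begin{equation}
\label{eq:avg}
\frac1H\int_0^H\varphi_l+\frac H2\ge(1-11\eps)L,\qquad1\le l\le d .
\end{equation}

For $s\in[0,H]$, let $f_l$ be the function of a group that attains the maximum in $\varphi_l(s)$. By Lemma \ref{le:group},
\[
\|f_l\|^2\lesssim\min\{1,e^{-\varphi_l(s)-s}\},\qquad\|f_l'\|^2\lesssim e^{-\varphi_l(s)+s}+e^{-2K}\lambda .
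\]
Thus \eqref{eq:test} becomes
\[
\frac1\kappa\lesssim e^{-Z(s)}+e^{-2K},\qquad Z(s)=H+(d-2)s+\sum_{l=1}^d\varphi_l(s).
\]
The mean of $H+(d-2)s$ over $[0,H]$ is $dH/2$. By \eqref{eq:avg}, $Z(s)\ge(1-11\eps)dL$ for some $s$. Since $K/L\to\infty$, the theorem follows.
\hfill\endproof

\section{Explicit weights on the coarsest mesh}
\label{Sec:One}

For $n=1$ the NURBS basis is a rational Bernstein basis, and the error term in \eqref{eq:main} can be reduced to a power of $p$. We also show that the good conditioning is compatible with rapid convergence for functions with endpoint singularities. Define
\begin{equation}
\label{eq:explicit}
z_l=\frac1{z_{p+1-l}}=e^{-\pi(\sqrt p-\sqrt{2l-1})}\quad\Big(1\le l\le\frac{p+1}2\Big),\qquad
w_j^*=\frac{e_j(z_1,\dots,z_p)}{\binom pj}.
\end{equation}
In $d$ variables, $w^*$ denotes the corresponding product weights.

\begin{theorem}
\label{th:one}
Let $n=1$. There is an absolute constant $C$ such that
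\[
\kappa(M_{w^*})\le p^{Cd}e^{d\pi\sqrt p},\qquad\kappa(M_w)\ge p^{-Cd}e^{d\pi\sqrt p}\quad\text{for all positive weights }w .
\]
Moreover, let $d=1$, and let $u$ be analytic with $|u|\le1$ in the disc $|x-\frac12|<\frac12$. Then the $L^2(0,1)$-distance from $u$ to the NURBS space with weights $w^*$ is at most $p^Ce^{-\pi\sqrt p/2}$.
\end{theorem}
\begin{proof}
Let $\Lambda=\pi\sqrt p$ and $\rho(s)=(\Lambda-|s|)_+/\pi^2$. Then $\int\rho=p$, the points \eqref{eq:V} are those of \eqref{eq:explicit}, and $\mathcal K*\rho=(\Lambda-|s|)_++O(1)$. Put $y=e^s=x/(1-x)$, so that $dx/ds$ lies between $e^{-|s|}/4$ and $e^{-|s|}$. The weights $w^*$ give $W^*=(1-x)^pV(y)$ and $R_j=V_jy^j/V(y)$.

For $f=\sum c_jR_j$, inequality \eqref{eq:alt} reads $\|c\|_\infty\le\max_l|f/B|(y_l)$. On $I_l$ we have $B^{-2}\lesssim e^{\Lambda-|s|}$. Averaging over each $I_l$ yields $\|c\|_\infty^2\lesssim e^\Lambda\|f\|^2$. With \eqref{eq:kron}, this proves the upper bound.

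The first estimate of Lemma \ref{le:prod} gives
\begin{equation}
\label{eq:Bint}
\int_0^1(1+|s|)^2B(y)^2\,dx\lesssim e^{-\Lambda}.
\end{equation}
For arbitrary $w$ take $c_{\mathbf j}=(-1)^{j_1+\dots+j_d}w^*_{\mathbf j}/w_{\mathbf j}$. Then
\[
\Big|\sum c_{\mathbf j}R_{\mathbf j}\Big|=\frac{W^*}W\prod_{l=1}^d\Big|B\Big(\frac{x_l}{1-x_l}\Big)\Big|,\qquad\frac{W^*}W\le\|c\|_\infty .
\]
By \eqref{eq:Bint}, $\lambda_{\min}(M_w)\le p^{Cd}e^{-d\Lambda}$. Also $\lambda_{\max}(M_w)\ge(p+1)^{-d}$. This proves the lower bound.

The last claim follows from the classical Hermite integral argument; see \cite{TNW}. The function $b(x)=(2x-1)B(y)$ is a polynomial of degree $p+1$ divided by $W^*$, and it has modulus one on the boundary of the disc. Integrating over that circle, put
\[
g(x)=\frac1{2\pi\ii}\oint\frac{u(t)\,dt}{b(t)(t-x)},\qquad\text{so that}\qquad
u-bg=\frac1{2\pi\ii}\oint\frac{u(t)}{b(t)}\,\frac{b(t)-b(x)}{t-x}\,dt .
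\]
The last integral is a polynomial in $x$ of degree at most $p$ divided by $W^*$, so it lies in the NURBS space. On $(0,1)$ we have $|g|\le C(1+|s|)$. Hence $\|bg\|^2\lesssim e^{-\Lambda}$ by \eqref{eq:Bint}.
\hfill\end{proof}

\begin{remark}
The approximation estimate applies to $x^\alpha$ for every $\alpha>0$. For noninteger $\alpha$, unit weights give only algebraic convergence in $p$, together with an exponentially growing condition number. The weights \eqref{eq:explicit} improve both.
\end{remark}

\begin{remark}
\label{re:ratio}
Strongly varying weights are necessary. Let $\theta=\max w/\min w$. The Rayleigh quotient of $M_w$ at $c$ differs from that of the B-spline matrix $M_{\mathbf1}$ at $(w_{\mathbf j}c_{\mathbf j})$ by a factor between $\theta^{-2}$ and $\theta^2$. So on every mesh, $\kappa(M_w)\ge\theta^{-4}\kappa(M_{\mathbf1})$. Degree elevation of a fixed weight function keeps $\theta$ bounded, and hence retains the exponential growth.
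\end{remark}

\section{Conclusions}
\label{Sec:Concl}

On uniform meshes of a cube, exponential ill-conditioning in $p$ can be removed by the choice of NURBS weights, but root-exponential ill-conditioning of the mass matrix cannot. The logarithm of its smallest condition number is asymptotic to $d\pi\sqrt{p+\min\{n,p\}}$, uniformly in $n$, and product weights achieve this. For the stiffness matrix the same exponent is optimal among product weights when $n\ge3$ and $\log n=o(\sqrt p)$.

Two questions remain open. Our lower bound for the stiffness matrix does not cover $n\le2$ or weights without product structure, and we do not know whether such weights lower the constant. Also, the weights of Section \ref{Sub:Upper} depend on the mesh and were designed for conditioning alone; we have proved an approximation estimate only on one element. It would be useful to find the optimum on fine meshes when a given accuracy is prescribed as well.

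\end{document}
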